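# It Depends on What They Can Say: A Jury Dichotomy for Propositional Belief Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized Condorcet Jury Theorems guarantee that approval voting finds the true world if independent agents approve it, on average, more often than any other world by a margin $\Delta$. For beliefs over $v$ propositional variables, the known guarantee asks for $O(v)$ agents and an election among $2^v$ candidates. We determine when truth tracking can be made cheaper. For every fixed $0<\Delta<1$, the finite Boolean constraint languages in which agents may state their beliefs fall, apart from degenerate cases, into two explicit classes. In the first, $\Theta(\log v)$ agents are necessary and sufficient, and a randomized polynomial-time rule attains this bound. Approval voting needs $\Omega(v)$ agents there if $\Delta<1/2$. In the second class, every rule needs $v^{\Omega(1)}$ agents, and no polynomial-time rule succeeds with polynomially many agents unless $\mathrm{NP}=\mathrm{RP}$. The boundary does not depend on $\Delta$. Literals and implications $x\to y$ already suffice for the hardness, even when each agent approves the truth with probability at least $0.99$ and each false world with probability at most $0.01$.

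## 1 Introduction

A jury theorem says that sufficiently many fallible sources jointly reveal the truth. In propositional belief fusion, the sources submit formulas, and the alternatives are the $2^v$ assignments to $v$ variables. To use a jury theorem here, one needs to know how many sources to consult, and whether the truth can be extracted from their reports in reasonable time. We study both questions for arbitrary aggregation rules, beginning with a review of what is known.

**Jury Theorems for Belief Fusion.** Condorcet (1785) treated equally competent voters and two alternatives. Everaere, Konieczny, and Marquis (2010) carried his result over to belief merging by reading a belief base as a ballot that approves its models. Karge and Rudolph (2022) dispensed with equal and with individual competence, and gave the following bound.

**Theorem 1** (Karge and Rudolph 2022)**.** *Let $n$ agents vote on $m$ alternatives, with the approvals of each alternative independent across agents. Suppose that the average approval probability of the true alternative exceeds that of every other by at least $\Delta>0$. Then the true alternative is the unique approval winner with probability at least $1-\delta$ whenever*

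$$n\ge \tfrac{2}{\Delta^2}\ln\tfrac{2(m-1)}{\delta}.$$

For $m=2^v$, the bound is linear in $v$. Karge and Rudolph raise the questions of whether fewer agents suffice and which merging operators track the truth under this *group reliability* assumption.

**Other Models of Voters.** Subsequent jury theorems cover opinion leaders (Karge et al. 2024), learned abstention (Karge 2026), and multiple issues (Dietrich and List 2026). For particular noise models, other rules are known to outperform approval voting (Procaccia and Shah 2015; Allouche, Lang, and Yger 2022). These results do not classify the languages in which ballots are written.

**Fragments and Complexity.** Inference from standard merging operators is intractable (Konieczny, Lang, and Marquis 2004), and merging has been developed within fragments such as Horn and Krom (Haret, Rümmele, and Woltran 2015; Creignou et al. 2016). Worst-case hardness of an operator does not settle our question, however. A group reliable jury produces a winner with a large lead over every other world, including those differing from it in a single variable. One might expect such a winner to be easy to find.

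**Our Contribution.** We classify all finite Boolean constraint languages for every fixed margin $0<\Delta<1$ and independent agents (Section 4). Apart from degenerate cases, the statistical and the computational question lead to the same boundary.

- For *simple* languages, which essentially offer literals, equivalences, and clauses of one polarity, $\Theta(\log v)=\Theta(\log\log m)$ agents are necessary and sufficient. A randomized polynomial-time rule attains this bound (Sections 5 and 7). For $\Delta<1/2$, approval voting needs exponentially more agents.
- For all other languages, every rule needs $v^{\Omega(1)}$ agents (Section 7). Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time rule succeeds with any polynomial number of agents (Section 8). This covers Horn, Krom, and affine beliefs.

The main technical step is an encoding of error-correcting codes by implications in which every auxiliary variable is itself protected against errors (Section 6).

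**Sources of the Techniques.** Our rule combines Borůvka's component-merging argument with the learning-theoretic device of validating candidates obtained from all subsets of a sample (see Hopkins et al. 2022). The lower bounds use expander codes and erasure peeling (Sipser and Spielman 1996; Luby et al. 2001). Conditioning until short lists become determined is in the spirit of Barto and Kozik (2022). For linear equations, we use linearization as in Austrin and Khot (2014) and Bhattiprolu et al. (2025). That case is closely related to bounded distance decoding, whose hardness below half the minimum distance is the subject of Kudria and Luo (2026). We include a proof for completeness and claim no priority for it.

## 2 Motivational Scenario

Suppose that an operator must determine the positions of $v$ switches in a power grid after a storm. Independent diagnostic agents survey the grid, and each returns a report. Some agents are faulty, and the operator knows only that the group is reliable.

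Assume first that reports consist of statements such as "switch 7 is closed", "switches 3 and 9 are in the same position", and "one of these three switches is open". Our results show that logarithmically many reports suffice and can be fused in polynomial time.

Now allow the statement "if switch 3 is open, then so is switch 9". Any collection of reports can still be checked for consistency in linear time. In the worst case, however, the number of reports needed rises to a power of $v$, and fusing them becomes NP-hard under randomized reductions. Raising the margin to any other constant below 1 removes neither obstacle.

## 3 Preliminaries

**Logic.** A *world* is an assignment $\omega\in\{0,1\}^v$. A *belief language* $\Gamma$ is a finite set of nonempty Boolean relations. A *$\Gamma$-base* is a finite conjunction of constraints $R(x_{j_1},\dots,x_{j_r})$ with $R\in\Gamma$, where variables may repeat. An agent *approves* the models of her base. An *implication* is a formula $x\to y$ between two variables.

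**Tools.** Let $X$ be a sum of at most $n$ independent random variables, each confined to an interval of length $b$. By Hoeffding's inequality (1963), $X$ deviates from its mean by $r$ or more in a given direction with probability at most $\exp(-2r^2/(nb^2))$. We also use two standard results.

**Lemma 1** (Valiant and Vazirani 1986)**.** *A randomized polynomial-time algorithm maps each CNF $\psi$ to a 3-CNF $\varphi$ with the following properties. If $\psi$ is unsatisfiable, so is $\varphi$. Otherwise, $\varphi$ has exactly one model with probability $\Omega(1/|\psi|)$.*

**Lemma 2** (Capalbo et al. 2002)**.** *There are constants $D$ and $0<\eta<1$ such that, for every sufficiently large power of two $N$, a bipartite graph with the following properties can be constructed in time $N^{O(1)}$. It has $N$ left vertices of degree $D$ and at most $N/2$ right vertices, and every set $S$ of at most $\eta N$ left vertices has at least $\frac34D|S|$ neighbors.*

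## 4 Truth Tracking in a Belief Language

**Formal Probabilistic Model.** All probabilities are conditional on the true world $\omega_*$.

**Definition 1.** *A* jury *over $\Gamma$ is a sequence $K_1,\dots,K_n$ of independent random $\Gamma$-bases. It is* $\Delta$-group reliable *if, for every $\omega\ne\omega_*$,*

$$\frac1n\sum_{i=1}^n\mathbb P(\omega_*\models K_i)\ \ge\ \Delta+\frac1n\sum_{i=1}^n\mathbb P(\omega\models K_i).$$

Independence of entire bases is stronger than the world-by-world independence of Theorem 1. We return to the weaker assumption at the end of Section 5.

**Definition 2.** *A* rule *maps $v$ and a sequence of bases to a world, possibly using randomness and knowledge of $\Gamma$ and $\Delta$. It* succeeds *if it returns $\omega_*$. The* jury size *$n_\Gamma(v,\Delta)$ is the least $n$ for which some rule succeeds with probability at least $2/3$ for every $\omega_*$ and every $\Delta$-group reliable jury of $n$ agents over $\Gamma$. Truth tracking is* efficient *for $\Gamma$ and $\Delta$ if a polynomial-time rule achieves this with $q(v)$ agents, for some polynomial $q$.*

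**Types of Languages.** We call $\Gamma$ *degenerate* if all its relations contain the all-zero tuple, or all contain the all-one tuple, or all are closed under complementation. In the first two cases, one fixed world is always approved and is the only possible truth. In the third, complementary worlds always tie, so no group reliable jury exists.

**Definition 3.** *A language is* simple *if one of the following lists suffices to write each of its relations as a conjunction:*

*(a) literals, $x\leftrightarrow y$, and $x\leftrightarrow\neg y$;*

*(b) literals, $x\leftrightarrow y$, and positive clauses;*

*(c) literals, $x\leftrightarrow y$, and negative clauses.*

Among non-degenerate languages, these are the ones whose satisfiability problem Allender et al. (2009) place in logarithmic space. We can now state our main result.

**Theorem 2** (Jury Dichotomy)**.** *There is an absolute constant $\rho>0$ such that the following holds for every non-degenerate belief language $\Gamma$ and every fixed $0<\Delta<1$.*

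*(1) If $\Gamma$ is simple, then $n_\Gamma(v,\Delta)=\Theta(\log v)$, and a randomized polynomial-time rule attains the upper bound.*

*(2) Otherwise, $\Omega(v^\rho)\le n_\Gamma(v,\Delta)\le O(v)$, and truth tracking is not efficient unless $\mathrm{NP}=\mathrm{RP}$.*

*All lower bounds hold already for identically distributed agents. The hidden constants and the degree of the running time may depend on $\Delta$.*

The bound $O(v)$ is Theorem 1. The next lemma, proved in the appendix, reduces the rest of part (2) to two cases.

**Lemma 3.** *Let $\Gamma$ be non-degenerate. Then $\Gamma$-bases can fix two reserved variables to 0 and 1, and with their help express every literal.*

*If $\Gamma$ is not simple, it also* simulates *either the class of literals and implications or the class of linear equations over $\mathbb F_2$. That is, from a list of constraints of that class over variables $X$, one can compute in polynomial time a $\Gamma$-base $H$, and a $\Gamma$-base $c^+$ for each listed constraint $c$, such that:*

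- *every assignment to $X$ has exactly one extension satisfying $H$;*
- *$c$ and $c^+$ agree on the models of $H$;*
- *the number of new variables is linear in $|X|$ plus the length of the list.*

Suppose that a jury reports conjunctions of listed constraints. Replacing each report $\bigwedge c$ by $H\wedge\bigwedge c^+$ gives a jury over $\Gamma$. The extended worlds keep their approval probabilities, and no other world is ever approved. Group reliability is therefore preserved.

## 5 Proof of the Positive Result

Given $0<\delta<1$, put $k=\lceil\frac4\Delta\ln\frac{2v}\delta\rceil$. The *panel rule* has two stages.

1. Choose a *panel* of $k$ distinct agents uniformly at random. For every subset of the panel whose bases are jointly satisfiable, *nominate* one common model.
2. Return a nominee approved by the largest number of agents outside the panel.

**Theorem 3.** *For simple $\Gamma$, the panel rule succeeds with probability at least $1-\delta$ on every $\Delta$-group reliable jury with $n\ge 8k/\Delta^2$. Its running time is $(2v/\delta)^{3/\Delta}$ times a polynomial in $v$ and the input size.*

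*Proof.* Bases in a simple language are Krom, dual Horn, or Horn, so models can be found in polynomial time. Since $2^k\le2(2v/\delta)^{3/\Delta}$, the time bound follows. By duality, it suffices to treat types (a) and (b). Write each base as a conjunction of *links* (the equivalences) and *clauses* (including literals).

*Nomination.* Reveal the panel one agent at a time. Let $\Phi_h$ be the conjunction of those among the first $h$ bases that $\omega_*$ satisfies. Its links divide the variables into connected components, which we call *blocks*. In type (b), $\omega_*$ is constant on each block. Let $\omega_*^C$ be $\omega_*$ with block $C$ flipped, and call $C$ *anchored* if $\omega_*^C$ falsifies a clause of $\Phi_h$.

A block that contains an earlier anchored block is anchored. This is clear if the anchor is a literal. If it is a positive clause, both blocks consist of true variables, and flipping more true variables keeps the clause false.

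If all blocks are anchored, then $\omega_*$ is the only model of $\Phi_h$. Indeed, every model arises from $\omega_*$ by flipping blocks, and a block anchored by a literal cannot be flipped. This settles type (a). In type (b), blocks of false variables can only be anchored by literals, so a model flips only blocks of true variables. The anchor of any flipped block would then be false.

Let $U_h$ be the number of unanchored blocks, so that $U_0=v$. The next agent *hits* an unanchored block $C$ if she approves $\omega_*$ and rejects $\omega_*^C$. By group reliability, the probabilities of this event sum to at least $\Delta n$ over all agents. The unrevealed agents contribute at least $\Delta n-k\ge\Delta n/2$, and their bases are independent of the history. Hence $C$ is hit with conditional probability at least $\Delta/2$.

A hit block becomes anchored or is linked to another block. Each new unanchored block therefore consists of old unanchored blocks, and of at least two if one of them was hit. So $U_h$ falls by at least half the number of hits, and

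$$\mathbb P(U_k>0)\le\mathbb E(U_k)\le v(1-\Delta/4)^k\le\delta/2.$$

If $U_k=0$, then $\omega_*$ is nominated.

*Election.* Condition on the panel and its bases. The lead of $\omega_*$ over a fixed false nominee is a sum of independent variables in $[-1,1]$ with mean at least $\Delta n-k\ge\Delta n/2$. It is nonpositive with probability at most $e^{-\Delta^2n/8}\le e^{-k}$. There are at most $2^k$ nominees, and $(2/e)^k\le e^{-k/4}\le\delta/2$. ∎

**Weaker Independence.** Under world-by-world independence, polynomial time remains achievable with $O(v)$ agents. By Hoeffding's inequality, the realized bases give $\omega_*$ a lead of $\Delta n/2$ over all other worlds, except with probability $2^ve^{-\Delta^2n/8}$. Such a sequence is itself a deterministic $\Delta/2$-group reliable jury, to which Theorem 3 applies.

## 6 Expressing Codes by Implications

In a group reliable jury, a constant share of the agents must object to a change in any variable, including an auxiliary one. Forcing a variable by a chain of implications introduces further variables, which must be forced in turn. We construct a family of polynomially many variables that contains all the chains it needs.

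**The Code.** Take the graph of Lemma 2, call its left vertices *positions*, and put $d=4D$. Split the neighborhood of each right vertex into as few sets of size at most $d$ as possible. This gives at most $N/2+DN/d=3N/4$ sets, called *checks*, and each position lies in at most $d$ of them. A word $z\in\{0,1\}^N$ satisfies a check if it has even parity on it. The words satisfying all checks form a linear code of dimension at least $N/4$.

A set $S$ of at most $\eta N$ positions has at least $2\cdot\frac34D|S|-D|S|=D|S|/2$ neighbors that are adjacent to just one of its members. Consequently,

$$\text{at least half the members of } S \text{ are the only member of } S \text{ in some check.}\tag{1}$$

A *walk* is a possibly empty sequence of at most $1+\log_2N$ checks in which consecutive checks intersect.

**Lemma 4.** *Let $|S|\le\eta N$. Every assignment to the positions outside $S$ extends to a word $y^\circ$ with the following property. For each position $j$, there is a decision tree whose branches query the checks of a walk and which, on every input $z$ with $z_j\ne y^\circ_j$, returns a check violated by $z$ or a position $j'\notin S$ with $z_{j'}\ne y^\circ_{j'}$. If the assignment agrees with a codeword, then $y^\circ$ is that codeword.*

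*Proof.* Proceed in rounds. In each round, treat every position $j$ that is the only unassigned member of some check $c_j$, and give it the value satisfying $c_j$. By (1), this ends within $1+\log_2N$ rounds. It also proves the last assertion.

The tree returns $j$ if $j\notin S$. Otherwise it queries $c_j$. If $z$ violates $c_j$, it returns this check. If not, $z$ and $y^\circ$ differ at another position of $c_j$, which lies outside $S$ or was assigned in an earlier round. The tree continues from that position. ∎

**Traces.** Fix a constant $\tau\ge2$. A *trace* is a sequence consisting of at most $\tau$ arbitrary positions, then the positions of a walk (each check in increasing order), and then at most $\tau$ arbitrary positions. Traces have length $O(\log N)$. As each check meets at most $d^2$ checks, there are $N^{O(1)}$ traces. We write $z_Q$ for the values of $z$ along a sequence $Q$. By a *constraint* on $z$, we mean a condition on boundedly many positions.

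**Definition 4.** *A nonempty set $\mathcal C$ of constraints* pins *a word $y$ if, for each position $j$, there is a decision tree $T_j$ such that every branch queries a trace and, on every input $z$ with $z_j\ne y_j$, the tree returns a member of $\mathcal C$ violated by $z$.*

**The Variables.** A *cube* is a condition $z_B=\alpha$, where $B$ is a trace. A *box* is a conjunction of three cubes. For a triple $a=(a_1,a_2,a_3)$ of cubes with traces $B_1,B_2,B_3$, define

$$\sigma_a(z)=\begin{cases}4&\text{if all three cubes hold at }z,\\ 1&\text{if none holds,}\\ i&\text{otherwise, where }a_i\text{ fails and }a_{i+1}\text{ holds.}\end{cases}$$

Indices are cyclic, so $i$ is unique in the last case. Thus $\sigma_a$ selects a failed cube whenever there is one. The point of this cyclic choice is that two traces suffice to certify the selection, leaving the third trace of a box free.

For $i\in\{1,2,3\}$, a trace $Q$, and a bit string $\gamma$ as long as the concatenation $B_iQ$, define the Boolean function

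$$f_{a,i,Q,\gamma}(z)=\big[\,\sigma_a(z)>i\ \text{ or }\ (\sigma_a(z)=i\text{ and }z_{B_iQ}\ge_{\rm lex}\gamma)\,\big].\tag{2}$$

Let $\mathcal F$ consist of all boxes, all functions (2), and their negations. It contains $\top$, $\bot$, and each coordinate $z_j$, and it has $N^{O(1)}$ members. Introduce a variable $x_f$ for each $f\in\mathcal F$. For a constraint $c$, put

$$K_c=x_\top\wedge\neg x_\bot\wedge\bigwedge\{x_f\to x_g \mid f,g\in\mathcal F,\ c\wedge f\models g\}.$$

All functions involved depend on $O(\log N)$ known positions, so $K_c$ is computable in polynomial time by exhaustive search. A word $y$ defines the world $\omega_y$ with $\omega_y(x_f)=f(y)$. If $y$ satisfies $c$, then $\omega_y\models K_c$.

**Lemma 5.** *If $\mathcal C$ pins $y$, then no world other than $\omega_y$ satisfies $K_c$ for all $c\in\mathcal C$.*

*Proof.* *Step 1: Every $f\in\mathcal F$ is constant on some box that holds at $y$.*

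We may ignore negations. If $f$ is a box, take $f$ itself when $f(y)=1$. Otherwise, fix one position at which $y$ contradicts $f$ to its value in $y$.

Now let $f=f_{a,i,Q,\gamma}$ and $h=\sigma_a(y)$. If $h=4$, take $a_1\wedge a_2\wedge a_3$. If one or two of the cubes hold at $y$, require agreement with $y$ on $B_h$, $B_{h+1}$, and $Q$. If none holds, choose positions $j_2,j_3$ at which $y$ contradicts $a_2,a_3$, and require agreement on $B_1$, $(j_2,j_3)$, and $Q$. In the last two cases, the box forces $\sigma_a=h$ and fixes $z_{B_hQ}$. This determines $f$, whether or not $h=i$.

*Step 2: For every box $b$ that holds at $y$, there are $g_0=\top,g_1,\dots,g_L=b$ in $\mathcal F$ and constraints $c_r\in\mathcal C$ with $c_r\wedge g_r\models g_{r+1}$ for all $r<L$.*

Write $b=a_1\wedge a_2\wedge a_3$. For each $i$, form a tree $T^i$ that first queries $B_i$. If the answers equal $y_{B_i}$, it stops. Otherwise, it picks a position $j$ whose answer differs from $y_j$ and runs $T_j$. Order its leaves lexicographically by their answer strings.

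Consider a leaf with queries $B_iQ$ and answers $\gamma$. A word $z$ reaches this leaf or a later one exactly when $z_{B_iQ}\ge_{\rm lex}\gamma$, as one sees at the first answer where $z$ leaves the branch. List the functions $f_{a,i,Q,\gamma}$ for the leaves of $T^1$, $T^2$, and $T^3$ in order, and append $b$. This gives $g_0,\dots,g_L$, and $g_0=\top$.

Suppose $g_r$ belongs to a given leaf of $T^i$. Then $g_r\wedge\neg g_{r+1}$ holds exactly for the words that have $\sigma_a=i$ and reach this leaf. For the stopping leaf there are no such words, since $\sigma_a=i$ means that $a_i$ fails. For any other leaf, all these words have $z_j\ne y_j$ and reach the same leaf of $T_j$. They all violate the constraint returned there, which we take as $c_r$.

*Step 3.* Let $\omega$ satisfy $K_c$ for all $c\in\mathcal C$, and let $f\in\mathcal F$. Take $b$ from Step 1 and its chain from Step 2. If $f(y)=1$, then $b\models f$, and $\omega$ satisfies every implication in

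$$x_\top\to x_{g_1}\to\dots\to x_b\to x_f.$$

If $f(y)=0$, then $f\models\neg b$. Since $c_r\wedge\neg g_{r+1}\models\neg g_r$, the world $\omega$ satisfies every implication in

$$x_f\to x_{\neg b}\to\dots\to x_{\neg g_1}\to x_\bot.$$

In both cases, $\omega(x_f)=f(y)$. ∎

## 7 Lower Bounds for the Number of Agents

Throughout this section, $\Gamma$ is non-degenerate and $0<\Delta<1$ is fixed.

**Proposition 1.** *We have $n_\Gamma(v,\Delta)=\Omega(\log v)$.*

*Proof.* Let each agent fix the two reserved variables and truthfully reveal each other variable independently with probability $\Delta$. This jury is $\Delta$-group reliable. Choose the true values of the unreserved variables uniformly. If $(v-2)(1-\Delta)^n\ge2$, then all of them are revealed with probability at most $e^{-2}$. When one remains hidden, any rule is right with probability at most $1/2$. The success probability is thus at most $(1+e^{-2})/2<2/3$. ∎

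Together with Theorem 3, this proves Theorem 2(1). Approval voting cannot take the place of the panel rule there.

**Proposition 2.** *If $\Delta<1/2$, there is a constant $s$ such that, for every $n\le(v-2)/s$, some $\Delta$-group reliable jury of $n$ agents over $\Gamma$ makes $\omega_*$ the unique approval winner with probability at most $1/2$.*

*Proof.* Choose $s$ with $\Delta+2^{-s}<1/2$, and give the agents disjoint sets of $s$ unreserved variables. Every agent fixes the reserved variables. With probability $\Delta$, she describes $\omega_*$ completely. Otherwise, she asserts a uniformly random assignment to her own set. This jury is $\Delta$-group reliable.

The agents who reject $\omega_*$ have a common model. So $\omega_*$ can win only if more than half the agents approve it, and each does so independently with probability below $1/2$. ∎

**Proposition 3.** *If $\Gamma$ is not simple, then $n_\Gamma(v,\Delta)=\Omega(v^\rho)$ for an absolute constant $\rho>0$.*

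*Proof.* Fix $M$ with $(1-\eta)^M\le1-\Delta$, and let $y$ be a codeword. Each agent draws $M$ positions independently and uniformly. Her constraints are all checks, together with $z_j=y_j$ for the drawn positions $j$.

If $\Gamma$ simulates linear equations, she reports these constraints, and the truth is $y$. By (1), every other codeword differs from $y$ in more than $\eta N$ positions. It is therefore approved with probability at most $1-\Delta$.

If $\Gamma$ simulates implications, take $\tau=2$. She reports $K_c$ for each of her constraints $c$, and the truth is $\omega_y$. Let $\omega\ne\omega_y$ satisfy $K_c$ for all checks $c$, and let $S$ be the set of positions $j$ with $\omega\not\models K_{z_j=y_j}$. If $|S|\le\eta N$, then by Lemma 4 the checks and the constraints $z_j=y_j$ for $j\notin S$ pin $y$. This contradicts Lemma 5. Hence $|S|>\eta N$, and again $\omega$ is approved with probability at most $1-\Delta$.

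In both cases, the truth is always approved, so the jury is $\Delta$-group reliable. Apply Lemma 3 to the list of all constraints that can occur in a report for any $y$. The result has at most $N^C$ variables, for an absolute constant $C$. Given a large $v$, take the largest power of two $N$ with $N^C\le v$, and let all agents fix the unused variables to 0.

Now choose $y$ uniformly. Once the drawn positions and the rule's random choices are fixed, the rule has at most $2^{nM}$ possible outputs. There are at least $2^{N/4}$ equally likely truths. Success probability $2/3$ therefore requires $nM\ge N/4-1$, which proves the claim with $\rho=1/C$. ∎

## 8 Failure of Efficient Truth Tracking

Put $\varepsilon=(1-\Delta)/2$ and $\ell=\lceil\frac2\varepsilon\ln\frac1\varepsilon\rceil$. The following result completes Theorem 2.

**Theorem 4.** *Let $\Gamma$ be neither degenerate nor simple, and fix $0<\Delta<1$. Unless $\mathrm{NP}=\mathrm{RP}$, truth tracking is not efficient for $\Gamma$ and $\Delta$. This holds even for identically distributed agents who approve $\omega_*$ with probability at least $1-\varepsilon$ and each other world with probability at most $\varepsilon$.*

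A *test system* for $\omega_*$ of rate $\theta\in(0,\varepsilon]$ consists of a base $K_0$ satisfied by $\omega_*$ and a list of bases, called *tests*. We require that $\omega_*$ violate at most a $\theta$ share of the tests, and every other model of $K_0$ at least an $\ell\theta$ share.

Let an agent report $K_0$ together with $M=\lfloor\varepsilon/\theta\rfloor\ge\varepsilon/(2\theta)$ independently and uniformly drawn tests. Her base $K$ satisfies

$$\mathbb P(\omega_*\models K)\ge1-M\theta\ge1-\varepsilon,\qquad \mathbb P(\omega\models K)\le e^{-\ell\theta M}\le\varepsilon\quad(\omega\ne\omega_*).\tag{3}$$

We now turn a 3-CNF $\varphi$ with $s$ variables and a unique model into a test system of constant rate whose true world reveals that model.

**Implications.** Take the code of Section 6 with $4s\le N=O(s)$. By Gaussian elimination, find a set of positions whose values parametrize the codewords. Identify $s$ of them with the variables of $\varphi$. Let $\Sigma$ consist of the checks, the clauses of $\varphi$, and unit clauses setting the remaining parameters to 0. Then $\Sigma$ has a unique solution $y$.

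Fix an integer $t>\ell/\eta$ with $2^{-t}\le\varepsilon$, and put $\tau=t+d$. For $R\in\{1,\dots,N\}^t$ and $\beta\in\{0,1\}^t$, the *claim* $(R,\beta)$ is the constraint $z_R\ne\beta$. Every word violates exactly $N^t$ of the $2^tN^t$ claims.

**Lemma 6.** *If $\mathcal C$ contains $\Sigma$ and all but at most $\ell N^t$ claims, then $\mathcal C$ pins $y$.*

*Proof.* For a sequence $P$ of $h\le t$ positions and $\alpha\in\{0,1\}^h$, define

$$w(P,\alpha)=N^{h-t}\cdot\big|\{(R,\beta)\notin\mathcal C\mid R\text{ begins with }P\text{ and }\beta\text{ with }\alpha\}\big|.$$

The empty pair has weight at most $\ell$, and for $h<t$,

$$w(P,\alpha)=\frac1N\sum_{i=1}^N\big(w(Pi,\alpha0)+w(Pi,\alpha1)\big).\tag{4}$$

Call $(P,\alpha)$ *dead* if its weight is below 1. In that case, some $R$ beginning with $P$ occurs in none of the counted claims. For every $z$ with $z_P=\alpha$, querying this $R$ exposes a violated member of $\mathcal C$, namely $(R,z_R)$.

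Call a position $i$ *open* at $(P,\alpha)$ if neither $(Pi,\alpha0)$ nor $(Pi,\alpha1)$ is dead. The tree $T_j$ works in three phases.

First, start from the empty pair. While more than $\eta N$ positions are open, the smaller summand in (4) averages at least $\eta$. Hence there is an $i$ for which both summands are at most $w(P,\alpha)-\eta$. Query this $i$ and move to $(Pi,\alpha z_i)$. Weights are nonnegative, so after at most $\ell/\eta<t$ queries we reach a pair $(P,\alpha)$ whose set $S$ of open positions has size at most $\eta N$.

Second, for each $i\notin S$, choose $y^\circ_i$ such that $(Pi,\alpha(1-y^\circ_i))$ is dead. Extend these values to a word $y^\circ$ by Lemma 4. If $y^\circ=y$, then $z$ differs from $y^\circ$ at $j$ by assumption. Otherwise, $y^\circ$ violates a constraint of $\Sigma$, and we query its at most $d$ positions. Either $z$ violates it too, and we return it, or we find a position where $z$ and $y^\circ$ differ.

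Third, run the tree of Lemma 4 from this position. It yields a violated check or a position $i\notin S$ with $z_i\ne y^\circ_i$. In the latter case, $(Pi,\alpha z_i)$ is dead, and $t$ more queries expose a violated claim of $\mathcal C$.

Each branch queries at most $t+d$ positions, then a walk, and then at most $t$ positions. It thus queries a trace. ∎

Take $K_0=\bigwedge_{c\in\Sigma}K_c$, and use the bases $K_c$ of all claims as tests. The world $\omega_y$ satisfies $K_0$ and violates at most $N^t$ tests. By Lemmas 5 and 6, every other model of $K_0$ violates more than $\ell N^t$. This is a test system of rate $2^{-t}$.

**Linear Equations.** Now let $y\in\mathbb F_2^s$ be the unique model of $\varphi$. Let $V_h$ be the space of functions $\mathbb F_2^s\to\mathbb F_2$ of degree at most $h$. Put $\ell'=2\ell+1$, and fix $t\ge3\ell'+3$ with $2^{1-t}\le\varepsilon$.

Worlds are linear maps $\lambda:V_t\to\mathbb F_2$, with one variable for each multilinear monomial. The base $K_0$ states that $\lambda(1)=1$, and that $\lambda$ vanishes on $\chi V_{t-3}$ whenever $\chi\in V_3$ is the indicator of violating a clause of $\varphi$. These are polynomially many linear equations, and the world $\lambda_y(g)=g(y)$ satisfies them.

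Let $\pi=u_1\cdots u_t$ be a product of independent uniform elements of $V_1$. Then $\mathbb P(\lambda_y(\pi)=1)=2^{-t}$.

**Lemma 7.** *Every model $\lambda\ne\lambda_y$ of $K_0$ satisfies $\mathbb P(\lambda(\pi)=1)>\ell'2^{-t}$.*

*Proof.* We use two facts about a nonzero $r$-linear form $A$ over $\mathbb F_2$ with uniform arguments. First, it equals 1 with probability at least $2^{-r}$. This follows by induction, because the $u$ with $A(u,\cdot)\equiv0$ form a proper subspace. Second, if $A$ is alternating, the probability is at least $\prod_{i=1}^r(1-2^{-i})>1/4$. Here that subspace has codimension at least $r$: if $A(e_1,\dots,e_r)=1$, it contains no nontrivial combination of the $e_i$.

Suppose that the lemma fails for $\lambda$. For $p\in V_h$, put

$$w_h(p)=2^{t-h}\,\mathbb P\big(\lambda(pu_{h+1}\cdots u_t)=1\big).$$

Then $w_0(1)\le\ell'$. By the first fact, either $w_h(p)\ge1$ or $\lambda$ vanishes on $pV_{t-h}$. For $h<t$ and uniform $u\in V_1$,

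$$w_h(p)=\mathbb E\big(w_{h+1}(pu)+w_{h+1}(p(1+u))\big).$$

Call $u$ *open* if both summands are nonzero. If at least half of $V_1$ is open, some $u$ makes both summands at most $w_h(p)-1/2$, and we split $p$ into $pu$ and $p(1+u)$. Starting from $p=1$, this writes 1 as a sum of leaves $p$ of depth $h\le2\ell'\le t-3$. At each leaf, fewer than half the $u$ are open.

Fix a leaf. An element $u$ is not open exactly when $\lambda$ vanishes on $p(u+b)V_{t-h-1}$ for some $b\in\mathbb F_2$. These elements form a subspace containing more than half of $V_1$, and hence all of it. So there is a point $y^\circ$ such that $\lambda$ vanishes on $p(z_j+y^\circ_j)V_{t-h-1}$ for every $j$. Expanding $g$ in the variables $z_j+y^\circ_j$ gives

$$\lambda(pg)=\lambda(p)\,g(y^\circ)\qquad\text{for all }g\in V_{t-h}.$$

If $\lambda(p)=1$, the choices $g=\chi$ show that $y^\circ$ satisfies $\varphi$, so $y^\circ=y$. Thus $\lambda(pg)=\lambda(p)g(y)$ in either case. Summing over the leaves, we find that $\mu=\lambda+\lambda_y$ vanishes on $V_{t-2\ell'}$.

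Let $r$ be least such that $\mu$ does not vanish on $V_r$, so that $t-r<2\ell'$. The form $\mu(u_1\cdots u_r)$ is nonzero, and it is alternating because $u^2=u$. It therefore equals 1 with probability above $1/4$. Whenever it does, $\mu(\pi)$ is a nonzero form in the remaining $t-r$ factors, as setting them all to 1 shows. Hence

$$2^{-2\ell'-1}\le\mathbb P(\mu(\pi)=1)\le(\ell'+1)2^{-t}\le2^{\ell'-t},$$

contradicting $t\ge3\ell'+3$. ∎

Sample $4^t(\dim V_t+1)$ products $\pi$, and use the equations $\lambda(\pi)=0$ as tests. By Hoeffding's inequality and a union bound over all worlds, with probability at least $1/2$ every world's share of violated tests is within $2^{-t}$ of its expectation. In that event, we have a test system for $\lambda_y$ of rate $2^{1-t}$.

**Proof of Theorem 4.** Suppose that a polynomial-time rule succeeds with $q(v)$ agents. Given a CNF $\psi$, obtain $\varphi$ from Lemma 1. Carry out whichever of the two constructions $\Gamma$ simulates, and translate the result by Lemma 3. This takes polynomial time and requires no knowledge of a model of $\varphi$.

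Sample $q(v)$ agents as in (3) and run the rule. Read an assignment from the variables representing the coordinates $z_j$, and accept if it satisfies $\varphi$. An unsatisfiable $\psi$ is never accepted. A satisfiable one is accepted with probability $\Omega(1/|\psi|)$, because the margin in (3) is $1-2\varepsilon=\Delta$. Repetition puts SAT in RP. ∎

The Horn and Krom fragments contain the language $\{x,\neg x,x\to y\}$, and the affine fragment contains $\{x,\neg x,x\oplus y\oplus z\}$. Neither language is degenerate or simple. Unless $\mathrm{NP}=\mathrm{RP}$, a merging operator for any of these fragments therefore cannot both admit polynomial-time inference of literals and single out $\omega_*$ with probability $2/3$ from polynomially many group reliable agents.

## 9 Conclusion and Future Work

For independent agents and a fixed margin below 1, the belief language decides whether truth tracking is cheap. Simple languages need logarithmically many agents and polynomial time. Every other non-degenerate language needs $v^{\Omega(1)}$ agents and, unless $\mathrm{NP}=\mathrm{RP}$, admits no efficient truth tracking.

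Several questions remain open. Our exponent $\rho$ is small, and we do not know the exact jury size for implications or Krom formulas. The panel rule uses $O(\Delta^{-3}\log v)$ agents, and we have not determined the optimal dependence on $\Delta$. We also do not know whether logarithmically many agents suffice under world-by-world independence alone. Finally, one may ask whether the statistical and computational boundaries still coincide for variables with more than two values.

## Appendix

We prove Lemma 3. The definability arguments are instances of the weak base method (Schnoor and Schnoor 2008; Lagerkvist 2014).

A *polymorphism* of $\Gamma$ is a Boolean operation under which all its relations are closed coordinatewise. Take one variable for each element of $\{0,1\}^r$, so that assignments are $r$-ary operations. Let $I_r$ be the conjunction of all $\Gamma$-constraints on these variables that the $r$ projections satisfy. Its models are exactly the $r$-ary polymorphisms.

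If $\Gamma$ is non-degenerate, its only unary polymorphism is the identity. Thus $I_1(x_F,x_T)$ is equivalent to $\neg x_F\wedge x_T$, and $I_1(x,x_T)$ and $I_1(x_F,x)$ express the literals on $x$. We include $I_1(x_F,x_T)$ in $H$.

All polymorphisms of $\Gamma$ are then idempotent. If they include Post's clone $\mathrm D_1$, $\mathrm S_{02}$, or $\mathrm S_{12}$, then $\Gamma$ is simple of type (a), (b), or (c), respectively (Creignou, Kolaitis, and Zanuttini 2008). By Post's classification (1941), every other idempotent clone

(i) consists of monotone operations and contains $\wedge$ or $\vee$,

(ii) is generated by ternary majority,

(iii) consists of the projections, or

(iv) is generated by $x\oplus y\oplus z$.

**Case (i).** Let $J(x_F,x,y,x_T)$ be the conjunction of all $\Gamma$-constraints satisfied by the assignments $0001$, $0011$, and $0111$. Given the constants, $J$ expresses $x\to y$ unless $0101$ is also a model.

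Suppose it is, and define $p(000)=p(011)=0$ and $p(001)=p(111)=1$. Any three tuples $r\le r'\le r''$ of a relation in $\Gamma$ determine a constraint of $J$, so $p(r,r',r'')$ lies in that relation. Hence $p(a\wedge b\wedge c,\,b\wedge c,\,c)$ or $p(a,\,a\vee b,\,a\vee b\vee c)$ is a polymorphism. Both map $001$ to 1 and $011$ to 0, contradicting monotonicity.

**Cases (ii)–(iv).** Here the binary polymorphisms are the projections. Using $I_2$, the base $H$ can therefore supply every variable $x$ with a complement $\bar x$. The ternary polymorphisms are the projections, together with majority in case (ii) and parity in case (iv). They are self-dual and determined by their values at $100$, $010$, and $001$. Given constants and complements, $I_3$ thus expresses a ternary relation $E$. It says "at most one is true" in case (ii), "exactly one is true" in case (iii), and "an odd number are true" in case (iv).

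In case (ii), $E(x,\bar y,x_F)$ expresses $x\to y$.

In case (iii), for each listed implication $x\to y$, add fresh variables $p,q,r,e$ and the constraints

$$E(p,q,\bar x)\wedge E(p,r,\bar y)\wedge E(q,r,e)$$

to $H$. For $xy=00,01,10,11$, the unique solutions are $pqre=0001,0010,0100,1001$, respectively. So the literal $\neg q$ expresses $x\to y$.

In case (iv), $E(x,y,\bar w)$ defines $w=x\oplus y$. Let $H$ define the partial sums of the left-hand side of each listed equation. The equation then becomes a literal on the last sum. ∎

## References

Allender, E.; Bauland, M.; Immerman, N.; Schnoor, H.; and Vollmer, H. 2009. The complexity of satisfiability problems: Refining Schaefer's theorem. *Journal of Computer and System Sciences* 75(4):245–254.

Allouche, T.; Lang, J.; and Yger, F. 2022. Truth-tracking via approval voting: Size matters. In *Proc. AAAI*.

Austrin, P., and Khot, S. 2014. A simple deterministic reduction for the gap minimum distance of code problem. *IEEE Transactions on Information Theory* 60(10).

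Barto, L., and Kozik, M. 2022. Combinatorial gap theorem and reductions between promise CSPs. In *Proc. SODA*.

Bhattiprolu, V.; Guruswami, V.; Lee, E.; and Ren, X. 2025. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636.

Capalbo, M.; Reingold, O.; Vadhan, S.; and Wigderson, A. 2002. Randomness conductors and constant-degree lossless expanders. In *Proc. STOC*, 659–668.

Condorcet, Marquis de. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Paris.

Creignou, N.; Kolaitis, P.; and Zanuttini, B. 2008. Structure identification of Boolean relations and plain bases for co-clones. *Journal of Computer and System Sciences* 74(7):1103–1115.

Creignou, N.; Papini, O.; Rümmele, S.; and Woltran, S. 2016. Belief merging within fragments of propositional logic. *ACM Transactions on Computational Logic* 17(3).

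Dietrich, F., and List, C. 2026. Collective intelligence through aggregation. arXiv:2610.06652.

Everaere, P.; Konieczny, S.; and Marquis, P. 2010. The epistemic view of belief merging: Can we track the truth? In *Proc. ECAI*, 621–626.

Haret, A.; Rümmele, S.; and Woltran, S. 2015. Merging in the Horn fragment. In *Proc. IJCAI*, 3041–3047.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Hopkins, M.; Kane, D.; Lovett, S.; and Mahajan, G. 2022. Realizable learning is all you need. In *Proc. COLT*.

Karge, J. 2026. Learning when to abstain: Jury theorems for epistemic filtering. arXiv:2602.22413.

Karge, J.; Burkhardt, J.-M.; Rudolph, S.; and Rusovac, D. 2024. To lead or to be led: A generalized Condorcet jury theorem under dependence. In *Proc. AAMAS*.

Karge, J., and Rudolph, S. 2022. The more the worst-case-merrier: A generalized Condorcet jury theorem for belief fusion. In *Proc. KR*.

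Konieczny, S.; Lang, J.; and Marquis, P. 2004. DA² merging operators. *Artificial Intelligence* 157:49–79.

Kudria, S., and Luo, J. 2026. Hardness of unique shortest vectors and bounded distance decoding. arXiv:2611.09497.

Lagerkvist, V. 2014. Weak bases of Boolean co-clones. *Information Processing Letters* 114(9).

Luby, M.; Mitzenmacher, M.; Shokrollahi, M. A.; and Spielman, D. 2001. Efficient erasure correcting codes. *IEEE Transactions on Information Theory* 47(2):569–584.

Post, E. 1941. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Procaccia, A., and Shah, N. 2015. Is approval voting optimal given approval votes? In *Proc. NIPS*.

Schnoor, H., and Schnoor, I. 2008. Partial polymorphisms and constraint satisfaction problems. In *Complexity of Constraints*, LNCS 5250, 229–254.

Sipser, M., and Spielman, D. 1996. Expander codes. *IEEE Transactions on Information Theory* 42(6):1710–1722.

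Valiant, L., and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47:85–93.
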